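# The Exact Worst-Case Efficiency and Fairness of the Fixed Budget Allocation Game with Seven or More Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fixed budget resource allocation game of Feldman, Lai and Zhang, in which $m$ users with equal budgets and normalized utilities bid for divisible machines. Its pure Nash equilibria are known to have efficiency $\Omega(1/\sqrt m)$ and envy-freeness at least $2\sqrt2-2$. We replace these bounds by exact values. For linear utilities, $m\ge7$ users and any number $n$ of machines, the worst-case efficiency is
$$\min_{k\in\{1,\dots,n\}}\Big(\frac1k+\frac{k-1}{m}\Big).$$
No allocation rule that guarantees every user utility $1/m$ has a better worst case, even if it knows all the preferences. The threshold $m\ge7$ is sharp. For concave utilities and $m\ge6$ we also find the exact worst-case efficiency, which is $2/\sqrt m-5/(4m)+O(m^{-3/2})$. For both classes of utilities and every $m\ge2$, the worst-case envy-freeness is exactly $2/(1+\sqrt{2-2/m})$.

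## 1 Introduction

A shared cluster has to divide its machines among users whose preferences the operator does not know. A simple way to do so is to give every user the same budget, let the users bid, and split each machine in proportion to the bids on it. Users then act strategically, and take into account the effect of their own bids on prices.

Feldman, Lai and Zhang [9] formulated this as the *fixed budget game*. Their main theorem, which draws on Zhang [15], states that every equilibrium with $m$ users has efficiency $\Omega(1/\sqrt m)$, utility uniformity at least $1/m$, and envy-freeness at least $2\sqrt2-2$. The efficiency bound is tight up to a constant factor. The envy bound is tight as $m\to\infty$.

These bounds leave open how much of the loss is due to selfishness. Each user obtains utility at least $1/m$ at equilibrium, and this guarantee alone can force efficiency $O(1/\sqrt m)$ on a fully informed planner [1, 5]. Comparing the market with the planner therefore requires the exact bounds. We obtain the following results, all for equal budgets and normalized utilities.

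- **We determine the worst-case efficiency for linear utilities and $m\ge7$.** With $n$ machines it is $\min_{k\le n}\big(\frac1k+\frac{k-1}m\big)$, the same as for the best planner who guarantees everyone $1/m$ (Theorem 1). For $3\le m\le6$ the formula fails, and we locate the worst case over all $n$ within $0.02$ (Theorem 2).

- **We determine the worst-case efficiency for concave utilities and $m\ge6$.** Over all numbers of machines, it is $\min_{k\le m}\big(\frac1k+\frac{(k-1)(1-\delta k)}m\big)$, where $\delta=(\sqrt m-\sqrt{m-1})^2$ (Theorem 3). In particular, linear utilities are not the worst concave ones when $m\ge7$.

- **We determine the worst-case envy-freeness for every $m\ge2$.** It is $2/(1+\sqrt{2-2/m})$ for both linear and concave utilities (Theorem 4).

- **We show that the leading term does not depend on convergence.** For linear utilities, coarse correlated equilibria, and hence the long-run outcomes of no-regret learning, have efficiency at least $(2-o(1))/\sqrt m$ (Theorem 5).

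Section 2 fixes the model. Section 3 analyzes Nash equilibria, and Section 4 treats learning. Earlier work is discussed in Section 5 and open questions in Section 6. The longer proofs are in the appendices.

## 2 The model

**Price-Anticipating Resource Allocation.** There are $m\ge2$ users and $n$ machines. User $i$ places bids $x_{ij}\ge0$ with $\sum_jx_{ij}=1$. Machine $j$ has price $Y_j=\sum_ix_{ij}$, and user $i$ receives the share $r_{ij}=x_{ij}/Y_j$ of it, or $0$ if $Y_j=0$. Thus
$$\sum_jY_j=m,\qquad \sum_jY_jr_{ij}=1\quad\text{for every }i.$$

**Utility Functions.** In a *linear game*, $U_i(\mathbf y)=\sum_jw_{ij}y_j$ with $w_{ij}\ge0$ and $\sum_jw_{ij}=1$. This is the infinite parallelism model of [9]. In a *concave game*, each $U_i:[0,1]^n\to[0,1]$ is continuous, concave and nondecreasing, with $U_i(1,\dots,1)=1$. We do not assume differentiability.

**Nash Equilibrium.** Outside Section 4, "equilibrium" means pure Nash equilibrium. A linear game is *strongly competitive* if every machine has positive weight for at least two users, and such games have an equilibrium [9]. Our guarantees hold for every equilibrium of every game in the stated class. All our linear examples are strongly competitive.

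**Efficiency.** Let $U^*$ be the maximum of $\sum_iU_i(\mathbf r_i)$ over all allocations. The efficiency of an allocation is $\sum_iU_i(\mathbf r_i)/U^*$. We write $\pi(m,n)$ for its infimum over the equilibria of linear games with $m$ users and $n$ machines, and set $\pi(m)=\inf_n\pi(m,n)$. The analogue of $\pi(m)$ for concave games is $\pi^c(m)$.

**Fairness.** The envy-freeness of an allocation is the largest $\rho\le1$ such that $U_i(\mathbf r_i)\ge\rho\,U_i(\mathbf r_l)$ for all users $i,l$. An allocation is *proportional* if every user has utility at least $1/m$.

## 3 Nash Equilibrium

We begin with the optimality condition of [9], in a form that covers concave utilities and uncontested machines. It is proved in Appendix A.

**Lemma 1.** *Fix an equilibrium of a concave game and a user $i$. Write $\mathbf r=\mathbf r_i$ and $u=U_i(\mathbf r)$. There are $\lambda,v_0\ge0$ and $\mathbf v\in\mathbb R^n_{\ge0}$ such that*
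$$u=v_0+\mathbf v\cdot\mathbf r,\qquad U_i(\mathbf y)\le v_0+\mathbf v\cdot\mathbf y\quad\text{for all }\mathbf y\in[0,1]^n,\tag{1}$$
$$v_j(1-r_j)\le\lambda Y_j\quad\text{for all }j,\text{ with equality if }r_j>0.\tag{2}$$
*In particular $v_0+\sum_{j=1}^nv_j\ge1$. If $U_i$ is linear, this sum can be taken equal to $1$.*

A converse lets us describe examples by their bids alone.

**Lemma 2.** *Suppose that every machine receives positive bids from at least two users. Let the weights of user $i$ be proportional to $Y_j/(1-r_{ij})$ where $x_{ij}>0$, and zero elsewhere. Then the bids of user $i$ are a best response.*

*Proof.* The user's payoff is concave in the user's own bids. Its partial derivatives $w_{ij}(1-r_{ij})/Y_j$ equal a positive constant where $x_{ij}>0$, and vanish elsewhere. ∎

When all users have these weights, we call the game *induced* by the bids.

Now fix an equilibrium and an optimal allocation $(\mathbf r^*_i)$ that allocates every machine fully. For a target efficiency $\gamma\in[0,1)$, define
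$$u_i=U_i(\mathbf r_i),\qquad t_i=U_i(\mathbf r_i^*),\qquad P_i=\sum_jY_jr^*_{ij},\qquad c_i=u_i-\gamma t_i .$$
Here $P_i$ is the equilibrium price of the optimal bundle of user $i$, so $\sum_iP_i=m$. We call $c_i$ the user's *surplus*. The efficiency is at least $\gamma$ exactly when $\sum_ic_i\ge0$.

Our main tool says that a user can have a low surplus only if the optimal bundle is expensive. We drop the index $i$ and write $x^+=\max(x,0)$.

**Lemma 3.** *Suppose that $c<1-\gamma$, and that either $c\ge0$ or the user's utility is linear. For $\sigma>0$ and $d\le1$ put*
$$E(d)=1+\sigma^2-2\sigma\sqrt{1-d}=d+\big(\sigma-\sqrt{1-d}\big)^2 .$$
*Then*
$$P\,E(\gamma+c)^++(m-P)\,E(c)^+\ge\sigma^2 .$$

*Proof.* Take $\lambda,v_0,\mathbf v$ from Lemma 1. If $\lambda=0$, then (2) gives $u=v_0+\sum_{j=1}^nv_j\ge1$. Since $u=c+\gamma t<1$, we have $\lambda>0$.

We claim that for every machine $j$ and every $d\le1$,
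$$v_j(r_j-d)\ge\lambda Y_j\big(\sigma^2r_j-E(d)^+\big).\tag{3}$$
If $0<r_j<1$, then $v_j=\lambda Y_j/(1-r_j)$, and the AM–GM inequality gives
$$\frac{r_j-d}{1-r_j}-\sigma^2r_j=\frac{1-d}{1-r_j}+\sigma^2(1-r_j)-1-\sigma^2\ge-E(d).$$
If $r_j=0$, then (3) follows from $0\le v_j\le\lambda Y_j$ and $d\le E(d)$. If $r_j=1$, then $\lambda Y_j=0$ by (2), and the left side of (3) is nonnegative.

By Lemma 1 and our hypothesis, $c\le c\,(v_0+\sum_{j=1}^nv_j)$. Together with (1) and (3), this yields
$$\begin{aligned}
0=u-\gamma t-c&\ge(1-\gamma-c)v_0+\sum_jv_j(r_j-\gamma r_j^*-c)\\
&\ge\sum_j\Big[r_j^*\,v_j(r_j-\gamma-c)+(1-r_j^*)\,v_j(r_j-c)\Big]\\
&\ge\lambda\Big(\sigma^2-P\,E(\gamma+c)^+-(m-P)\,E(c)^+\Big).
\end{aligned}$$
Dividing by $\lambda$ proves the lemma. ∎

When $c\ge0$, both values of $E$ are nonnegative. Taking $\sigma^2=m/(m-1)$ then shows that in any concave game,
$$P\sqrt{1-\gamma-c}+(m-P)\sqrt{1-c}\le\sqrt{m(m-1)}\qquad\text{if }0\le c<1-\gamma.\tag{4}$$
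With $\gamma=0$, this recovers the known fact that $u\ge1/m$ [9, 3].

### 3.1 Multi-player Games with Linear Utilities

We first recall the bad example, which appears in [9] for $m=k^2+k$. Take $k<m$ machines. Each of $k$ *specialists* values only one machine, a different one for each, and bids $1$ on it. The other $m-k$ users are *generalists*, who value all machines equally and bid $1/k$ on each.

By Lemma 2 this is an equilibrium. A specialist has utility $k/m$, a generalist has utility $1/m$, and $U^*=k$. The efficiency is therefore
$$f(k)=\frac1k+\frac{k-1}m=\frac{2\sqrt m-1}{m}+\frac{(k-\sqrt m)^2}{km}.$$

No proportional allocation does better in this game. Such an allocation gives the generalists a total of $G\ge k(m-k)/m$ machines, so its welfare is at most $G/k+(k-G)\le kf(k)$. Splitting one machine into equal parts, along with its weights and bids, gives the same example for any $n\ge k$.

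To show that nothing is worse, we bound each surplus from below by an affine function of $P$. The function depends on the sign of the surplus.

**Lemma 4.** *Let $0<\gamma\le1-1/m$, and put*
$$b(\gamma)=\frac{2\gamma}{1+\sqrt{1-\gamma m/(m-1)}}.$$
*In any concave game, a user with $c\ge0$ satisfies $mc\ge1-b(\gamma)P$.*

*Proof.* We may assume $c<1/m$, so that (4) applies. Put $A=\sqrt{1-c}$, $B=\sqrt{1-\gamma-c}$ and $a=\sqrt{1-1/m}<A$. Then (4) reads $P(A-B)\ge m(A-a)$. Since $A^2-B^2=\gamma$ and $m(A^2-a^2)=1-mc$,
$$P\ge\frac{1-mc}{\gamma}\cdot\frac{A+B}{A+a}\ge\frac{1-mc}{2\gamma}\Big(1+\frac BA\Big).$$
Finally, $(B/A)^2=1-\gamma/A^2\ge1-\gamma/a^2$. ∎

**Lemma 5.** *Let $0<\gamma<1$, and let $\theta>0$ satisfy*
$$\frac{2\theta-\gamma}{\theta^2}\le\frac{1+\sqrt{1-\gamma}}{2\gamma}.\tag{5}$$
*In any linear game, a user with $c<0$ satisfies $c\ge2\theta-\gamma-\theta^2P$.*

*Proof.* Put $\eta=-c$. Since $u>0$ and $t\le1$, we have $0<\eta<\gamma$. We must show that
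$$P\ge\ell(\eta):=\frac{2\theta-\gamma+\eta}{\theta^2}.$$
Note that $\ell(\eta)\le1/(\gamma-\eta)$, because $(\theta-\gamma+\eta)^2\ge0$.

Let $A=\sqrt{1+\eta}$ and $B=\sqrt{1+\eta-\gamma}$, and write $\sigma=1/\xi$ in Lemma 3. Then
$$E(c)/\sigma^2=(\xi-A)^2-\eta,\qquad E(\gamma+c)/\sigma^2=(\xi-B)^2+\gamma-\eta .$$
Hence
$$P\big((\xi-B)^2+\gamma-\eta\big)\ge1\qquad\text{whenever }|\xi-A|\le\sqrt\eta .$$

The choice $\xi=B$ is allowed exactly when $B+\sqrt\eta\ge A$, that is, when $\eta+2\sqrt{\eta(1+\eta-\gamma)}\ge\gamma$. The left side increases with $\eta$, so this condition says $\eta\ge\eta^*$ for a unique $\eta^*\in(0,\gamma)$. In that range, $P\ge1/(\gamma-\eta)\ge\ell(\eta)$.

For $\eta\le\eta^*$, choose $\xi=A-\sqrt\eta$. Then $(\xi-B)^2+\gamma-\eta=2\xi(A-B)$, and so
$$P\ge H(\eta):=\frac{(A+\sqrt\eta)(A+B)}{2\gamma}.$$
The function $H$ is concave, since each of $A^2$, $AB$, $A\sqrt\eta$ and $B\sqrt\eta$ is a geometric mean of two nonnegative affine functions of $\eta$. Condition (5) says that $H(0)\ge\ell(0)$. At $\eta^*$ the two choices of $\xi$ coincide, so $H(\eta^*)=1/(\gamma-\eta^*)\ge\ell(\eta^*)$. As $\ell$ is affine, $H\ge\ell$ on all of $[0,\eta^*]$. ∎

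In Appendix B we add these bounds over the users, choosing their common slope according to the number of users with negative surplus. Together with the example, this gives our main result.

**Theorem 1.** *For all $m\ge7$ and $n\ge1$, the worst-case efficiency of linear games is*
$$\pi(m,n)=\min_{k\in\{1,\dots,n\}}\Big(\frac1k+\frac{k-1}m\Big).$$
*It is attained in a game in which no proportional allocation has higher efficiency. In particular, $\pi(m)=(2\sqrt m-1)/m+O(m^{-3/2})$, where the error term is nonnegative and vanishes when $m$ is a square.*

Every equilibrium is proportional, so the same value is also the worst-case efficiency of the *best* equilibrium.

### 3.2 Games with Three to Six Players

With fewer users, price anticipation does additional harm. A user who holds a large share of a cheap machine gains little by bidding more on it, and may leave part of it to users who value it much less. Adding such machines to the example lowers its efficiency when $m\le6$. Appendix C gives the examples and the lower bounds.

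**Theorem 2.** *For linear games with $3\le m\le6$, we have $\pi(m)<\min_kf(k)$, where $k$ ranges over the positive integers. More precisely:*

| $m$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $\pi(m)\ge$ | 0.750 | 0.729 | 0.691 | 0.649 |
| $\pi(m)\le$ | 0.760 | 0.747 | 0.697 | 0.660 |
| $\min_kf(k)$ | 5/6 | 3/4 | 7/10 | 2/3 |

The formula also fails for two users, where $\pi(2)=3/4$ [9, 15].

### 3.3 Games with Concave Utilities

A user with a concave utility can be fully satisfied by one machine and still treat the others as imperfect substitutes. This leads to a worse example. Put
$$a=\sqrt{1-1/m},\qquad g=m(1-a),\qquad\delta=(\sqrt m-\sqrt{m-1})^2,$$
so that $2g=1+\delta$, $g^2=m\delta$ and $\delta\le\frac1{4(m-1)}$. Define
$$\varphi(P)=1-\Big(1-\frac gP\Big)^2,\qquad f^c(s)=\varphi\Big(\frac ms\Big)+\frac1s-\frac1m=f(s)-\frac{\delta s(s-1)}m .$$

Take $k\le m$ machines and $m-k$ generalists as before. Let $\omega=1-k(1-a)\in(0,1)$. Specialist $i$ now has utility $\min(1,L_i)$, where
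$$L_i(\mathbf y)=y_i+\omega\sum_{j\ne i}y_j .$$
This specialist bids $\frac mk(1-a\omega)$ on machine $i$ and $\frac mk(1-a)$ on each other machine. The bids add up to $m(1-a^2)=1$, and by symmetry every price is $m/k$. The specialist's shares are therefore $1-a\omega$ and $1-a$.

By Lemma 2 these bids maximize $L_i$, and hence $\min(1,L_i)$. The generalists also play best responses, so we have an equilibrium. A specialist's utility is
$$1-a\omega+\omega(k-1)(1-a)=1-\omega^2=\varphi(m/k).$$
The welfare is $kf^c(k)$, while $U^*\ge k$. Thus $\pi^c(m)\le f^c(k)$. Appendix D proves the matching lower bound.

**Theorem 3.** *For all $m\ge6$, the worst-case efficiency of concave games is*
$$\pi^c(m)=\min_{k\in\{1,\dots,m\}}\Big(\frac1k+\frac{(k-1)(1-\delta k)}m\Big)=\frac2{\sqrt m}-\frac5{4m}+O(m^{-3/2}).$$

### 3.4 Envy-freeness

Put
$$\zeta=\sqrt{\frac{2m}{m-1}},\qquad\rho=\frac{2\zeta}{\zeta+2}=\frac2{1+\sqrt{2-2/m}} .$$

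We again start with an example. Let $m\ge3$, so that $1<\zeta<2$, and take two machines. User 1 bids $(\zeta-1,\,2-\zeta)$, user 2 bids $(1,0)$, and everyone else bids $(0,1)$. In the induced game, the weights of user 1 are proportional to $\zeta^2$ and $(m-\zeta)^2/(m-2)$. Using $(m-1)\zeta^2=2m$, we get
$$\frac{U_1(\mathbf r_1)}{U_1(\mathbf r_2)}=\zeta-1+\frac{(m-\zeta)(2-\zeta)}{(m-2)\zeta}=\frac{2\big((m-1)\zeta-m\big)}{m-2}=\rho .$$

For the lower bound, let $m\ge2$ and $\sigma=\zeta(\zeta+1)/(\zeta+2)$. Since $m=\zeta^2/(\zeta^2-2)$,
$$\rho+2\sigma=2\zeta,\qquad2\sigma^2-m(\sigma-1)^2=\zeta^2 .$$
For $0\le r<1$ and $0\le q\le1-r$, we claim that
$$\frac{r-\rho q}{1-r}\ge\sigma^2r-(\zeta^2-\sigma^2)q-(\sigma-1)^2.\tag{6}$$
Both sides are affine in $q$, so it is enough to check the endpoints. At $q=0$, (6) says $\frac1{1-r}+\sigma^2(1-r)\ge2\sigma$. At $q=1-r$, it says $\frac1{1-r}+\zeta^2(1-r)\ge2\zeta$. Both hold by AM–GM.

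Now take an equilibrium of a concave game and users $i\ne l$. Apply Lemma 1 to user $i$, and put $q_j=r_{lj}$. For every machine,
$$v_j(r_j-\rho q_j)\ge\lambda Y_j\big(\sigma^2r_j-(\zeta^2-\sigma^2)q_j-(\sigma-1)^2\big).$$
For $0<r_j<1$ this is (6) multiplied by $\lambda Y_j$. For $r_j=0$ it follows from (6) and $v_j\le\lambda Y_j$. For $r_j=1$ we have $q_j=0$ and $\lambda Y_j=0$. Summing over the machines, and using (1) and $\rho\le1$, gives
$$U_i(\mathbf r_i)-\rho\,U_i(\mathbf r_l)\ge\lambda\big(2\sigma^2-\zeta^2-m(\sigma-1)^2\big)=0.$$
We have proved the following.

**Theorem 4.** *For every $m\ge2$, every equilibrium of a concave game has envy-freeness at least $2/(1+\sqrt{2-2/m})$. This value is attained in a linear game with two machines.*

The value is $1$ for two users and $4\sqrt3-6\approx0.928$ for three. It decreases to the bound $2\sqrt2-2$ of [15] as $m\to\infty$.

## 4 Learning Dynamics

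Users who keep adjusting their bids need not reach an equilibrium. A distribution over bid profiles is an *$\varepsilon$-coarse correlated equilibrium* if no user gains more than $\varepsilon$ in expectation by switching to a fixed bid vector. If every user has average regret at most $\varepsilon$ in repeated play, then the empirical distribution of play has this property.

Consider such a distribution in a linear game. Let $\bar u_i$ be the expected utility of user $i$ plus $\varepsilon$, and let $z_{ij}$ be the expected total bid of the other users on machine $j$.

Take a nonempty set $S$ of machines, put $Z=\sum_{j\in S}z_{ij}$, and let $\nu>0$. User $i$ can bid $(z_{ij}+\nu)/(Z+|S|\nu)$ on each $j\in S$. Since $x/(x+z)$ is convex in $z$, this earns an expected share of at least $1/(1+Z+|S|\nu)$ of each machine in $S$.

Fix an optimal allocation that assigns whole machines, and let $S_i$ be the set given to user $i$. Apply the deviation to the set of all machines, and to $S_i$ if it is nonempty. Letting $\nu\to0$, we obtain
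$$\bar u_i\ge\max\Big(\frac1m,\ \frac{t_i}{1+Z_i}\Big),\qquad\text{where }Z_i=\sum_{j\in S_i}z_{ij}\text{ and }\sum_iZ_i\le m .$$

Let $\theta=1/(1+\sqrt{m-1})$ and $\gamma=2\theta(1-\theta)$. Then $m\theta^2=1-\gamma\ge\gamma$. If $\gamma(1+Z_i)\le1$, we have
$$\bar u_i-\gamma t_i\ge\bar u_i\big(1-\gamma(1+Z_i)\big)\ge\frac{1-\gamma-\gamma Z_i}m\ge\theta^2(1-Z_i).$$
Otherwise, since $t_i\le1$,
$$\bar u_i-\gamma t_i\ge\frac1{1+Z_i}-\gamma\ge2\theta-\theta^2(1+Z_i)-\gamma=\theta^2(1-Z_i).$$
Summing over the users gives the next result.

**Theorem 5.** *In a linear game with $m\ge2$ users, every $\varepsilon$-coarse correlated equilibrium has expected welfare at least*
$$\frac{2\sqrt{m-1}}{m+2\sqrt{m-1}}\;U^*-m\varepsilon .$$

The example of Section 3.1 shows that the leading term $2/\sqrt m$ of this factor is optimal.

## 5 Related Work

Earlier work falls into two groups: analyses of strategic bidding, and bounds on the cost of fairness for a central planner.

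In the first group, the closest papers are those of Feldman, Lai and Zhang [9] and Zhang [15]. They establish existence of equilibria, the order $\Theta(1/\sqrt m)$, the two-player value $3/4$ and the envy bound $2\sqrt2-2$. To our knowledge, the leading constant of the efficiency bound had not been determined. Wang and Martínez [14] give efficiency and fairness bounds for unequal budgets. The mechanism is a version of the trading post of Shapley and Shubik [13]. Brânzei, Gkatzelis and Mehta [3] show that its equilibria are proportional and approximate the Nash social welfare, a different objective, within a factor of $2$. Brânzei et al. [2] study welfare in the related Fisher market game.

Johari and Tsitsiklis [10] prove efficiency $3/4$ when users pay their bids out of their utility. Replacing a concave utility by its tangent at the equilibrium, as in Lemma 1, is a device from their analysis. Section 4 adapts the smoothness method [12], and the use of deviations built from the opponents' bid distribution in [6, 8].

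In the second group, Caragiannis et al. [5] show that the price of proportionality is $\Theta(\sqrt m)$. Bertsimas, Farias and Trichakis [1] prove efficiency $(2\sqrt m-1)/m$ for the allocation that maximizes the Nash social welfare, which is tight when $m$ is a square. Cao, Ding and Granot [4] make this bound tight for all $m$. Celine et al. [7] find the exact price of proportionality for arbitrary entitlements.

The value in Theorem 1 and the shape of its extremal example are thus known from the planner's problem, and our division of the users into two classes has a counterpart in those analyses. What is new is that every Nash equilibrium achieves this value. That does not follow from the planner's bounds, since equilibria need not be Pareto optimal or envy-free. Indeed, Theorems 2 and 3 show that it is false for small $m$ and for concave utilities.

## 6 Conclusions

With equal budgets, normalized linear utilities and at least seven users, the worst-case efficiency of selfish bidding is exactly the one forced by guaranteeing each user $1/m$. With concave utilities it is lower, by about $1/(4m)$.

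We have not determined $\pi(m)$ exactly for $3\le m\le6$, nor $\pi^c(m)$ for $m\le5$. The second-order term for coarse correlated equilibria also remains open, as do exact bounds for unequal budgets and for the finite parallelism model of [9].

## Appendix A: Proof of Lemma 1

Let $z_j=Y_j-x_{ij}$ and $J=\{j:z_j>0\}$. The set $J$ is nonempty because $m\ge2$. For $\mathbf y\in[0,1]^J$, let $V(\mathbf y)$ be the user's utility for the shares $\mathbf y$ on $J$ together with all of every machine outside $J$. Consider the convex set
$$R=\Big\{\mathbf y\in[0,1)^J:\ \sum_{j\in J}\frac{z_jy_j}{1-y_j}\le1\Big\}.$$

Given $\mathbf y\in R$ and $0<\varepsilon<1$, the user can bid $(1-\varepsilon)z_jy_j/(1-y_j)$ on each $j\in J$ and spread the remaining money evenly over all machines. This earns at least $V((1-\varepsilon)\mathbf y)$, so $u\ge V(\mathbf y)$ by continuity. On the other hand, the restriction $\mathbf r_J$ lies in $R$, and $u\le V(\mathbf r_J)$. Hence $u=V(\mathbf r_J)=\max_RV$.

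We use the following standard fact [11, Theorem 27.4]. Suppose that a point maximizes a concave function over a convex set whose relative interior meets that of the function's domain. Then the function has a supergradient $\mathbf v$ at that point such that the point also maximizes $\mathbf v\cdot\mathbf y$ over the set.

This applies to $V$ and $R$, since $R$ contains all sufficiently small positive vectors. If $U_i$ is linear, we take $v_j=w_{ij}$ for $j\in J$. As $V$ is nondecreasing and $r_j<1$ on $J$, we have $\mathbf v\ge0$. Set $v_j=0$ outside $J$, and $v_0=u-\mathbf v\cdot\mathbf r\ge V(\mathbf 0)\ge0$. Then (1) holds. In the linear case $v_0=\sum_{j\notin J}w_{ij}$, so $v_0+\sum_{j=1}^nv_j=1$.

Slater's condition holds for $R$. The Karush–Kuhn–Tucker conditions for maximizing $\mathbf v\cdot\mathbf y$ over $R$ therefore give $\lambda\ge0$ with $v_j\le\lambda z_j/(1-r_j)^2$ for $j\in J$, with equality if $r_j>0$. Since $z_j=(1-r_j)Y_j$, this is (2) on $J$.

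Outside $J$ the inequality in (2) is trivial. If $r_j>0$ for some $j\notin J$, then the user spends less than $1$ on $J$. The constraint defining $R$ is then slack, so $\lambda=0$ and equality holds in (2). ∎

## Appendix B: Proof of Theorem 1

The upper bound and the statement about proportional allocations were proved in Section 3.1. We prove the lower bound.

Let $\kappa$ minimize $f$, or equivalently $k+m/k$, over the positive integers. Put
$$\alpha=\min(\kappa,m/\kappa),\qquad\beta=\max(\kappa,m/\kappa),\qquad\gamma_0=f(\kappa)=\frac{\alpha+\beta-1}m .$$
Then $\alpha\beta=m$. No integer lies strictly between $\alpha$ and $\beta$, since it would give a smaller value of $f$. One of $\alpha,\beta$ is an integer, so $\beta\le\alpha+1$.

For $m=7$ we have $(\alpha,\beta,\gamma_0)=(\frac73,3,\frac{13}{21})$, and for $m=8$ we have $(\frac83,3,\frac7{12})$. For $m\ge9$ we have $\alpha\ge3$, because otherwise $\alpha<3<\beta$. In that case $\gamma_0=1-(1-\frac1\alpha)(1-\frac1\beta)\le\frac59$.

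**Lemma 6.**
*(i) If $m\ge8$, then $b(\gamma_0)\le\frac{\alpha^2}m\big(1-(2\alpha-1)\delta\big)\le\frac{\alpha^2}m$.*
*(ii) If $m\ge7$ and $0<s\le\beta$, then (5) holds for $\gamma=\gamma_0$ and $\theta=s/m$.*

*Proof.* (i) Let $m\ge9$. Then $\gamma_0m/(m-1)\le\frac58$, and $1+\sqrt{3/8}>\frac85$. Hence
$$m\,b(\gamma_0)\le\tfrac54(\alpha+\beta-1)\le\tfrac52\alpha\le\tfrac56\alpha^2 .$$
The claim follows because
$$(2\alpha-1)\delta\le\frac{2\sqrt m-1}{4(m-1)}\le\frac5{32}<\frac16 .$$
For $m=8$ we have $\delta\le\frac1{28}$ and $b(\frac7{12})<0.74<\frac89\cdot\frac{71}{84}$.

(ii) With $y=m\gamma_0/s$, condition (5) is equivalent to
$$(y-1)^2\ge\tfrac12\big(1-\sqrt{1-\gamma_0}\big).$$
Since $s\le\beta$, we have $y-1\ge(\alpha-1)/\beta$. For $m\ge8$ this is at least $\frac12$, while the right side above is at most $\frac14$ because $\gamma_0\le\frac34$. For $m=7$, the left side is at least $(\frac49)^2>0.197$, and the right side is $\frac12(1-\sqrt{8/21})<0.192$. ∎

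**The case $n\ge\kappa$.** Take $\gamma=\gamma_0$, and let $k$ be the number of users with negative surplus. Suppose that $0<s\le\beta$ and $s^2/m\ge b(\gamma)$. Lemmas 4, 5 and 6(ii) give
$$mc_i\ge1-\frac{s^2}mP_i\quad\text{if }c_i\ge0,\qquad\quad mc_i\ge2s-m\gamma-\frac{s^2}mP_i\quad\text{if }c_i<0.$$
Since $\sum_iP_i=m$, adding these yields
$$m\sum_ic_i\ge m-s^2+k(2s-\alpha-\beta).\tag{7}$$

Let $m\ge8$. By Lemma 6(i), both $s=\alpha$ and $s=\beta$ are allowed. The right side of (7) then equals
$$(\beta-\alpha)(\alpha-k)\qquad\text{and}\qquad(\beta-\alpha)(k-\beta),$$
respectively. The integer $k$ is not strictly between $\alpha$ and $\beta$, so one of these is nonnegative.

Let $m=7$. Here $b(\frac{13}{21})<0.82<\frac{25}{28}$, so both $s=\frac52$ and $s=3$ are allowed. If $k\le2$, the first gives $\frac34-\frac k3>0$. If $k\ge3$, the second gives $\frac23(k-3)\ge0$.

In all cases $\sum_ic_i\ge0$, so the efficiency is at least $f(\kappa)$.

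**The case $n<\kappa$.** By convexity of $f$, the minimum in the theorem is $f(n)$. For $n=1$ every equilibrium has efficiency $1=f(1)$. So let $n\ge2$, and take $\gamma=f(n)<1$ and $\theta=n/m$.

From $f(\kappa)\le f(\kappa-1)$ we get $m\ge\kappa(\kappa-1)\ge n(n+1)$. Thus
$$2\theta-\gamma=\frac{n+1}m-\frac1n\le0,$$
and (5) holds. Every user therefore satisfies $c_i\ge2\theta-\gamma-\theta^2P_i$: this is Lemma 5 if $c_i<0$, and it is trivial otherwise.

Choose an optimal allocation that assigns whole machines, and a set of $n$ users containing all its recipients. Each of the other $m-n$ users has $t_i=0$, and so $c_i=u_i\ge1/m$. Therefore
$$\sum_ic_i\ge\frac{m-n}m+n\Big(\frac{2n}m-\gamma\Big)-\frac{n^2}m=0 .\qquad∎$$

## Appendix C: Proof of Theorem 2

**Upper bounds.** For $m=3$, consider the game induced by the bid vectors
$$(1,0,0),\qquad(0.4,\ 0.6-\varepsilon^3,\ \varepsilon^3),\qquad(0.6,\ 0.4-\varepsilon,\ \varepsilon).$$
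As $\varepsilon\to0$, the weight vectors tend to $(1,0,0)$, $(\frac12,\frac12,0)$ and $(0,0,1)$. The utilities tend to $0.5$, $0.4$ and $1$, and $U^*\to2.5$. The efficiency tends to $0.76$.

For $m=4,5,6$, take $m$ machines, one associated with each user. Users 1 and 2 bid everything on their own machines. Each user $i\ge3$ bids $x$ on machine $i$, $y$ on every other machine $j\ge3$, and $z$ on each of machines 1 and 2.

Machines 1 and 2 have price $p'=1+(m-2)z$, and the others have price $p=x+(m-3)y$. In the induced game, the unnormalized weights of a user $i\ge3$ add up to
$$W=\frac{p^2}{p-x}+\frac{(m-3)p^2}{p-y}+\frac{2p'^2}{p'-z}.$$
This user has utility $1-m/W$, and has weight $p^2/((p-x)W)$ on machine $i$. Giving every user the associated machine shows that the efficiency is at most
$$\frac{2/p'+(m-2)(1-m/W)}{2+(m-2)\,p^2/((p-x)W)} .$$
The following choices give the stated bounds. The last two columns are rounded.

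| $m$ | $x$ | $y$ | $z$ | $W$ | ratio |
|---|---|---|---|---|---|
| 4 | 0.08 | 0.02 | 0.45 | 5.60431 | 0.74602 |
| 5 | 0.06 | 0.02 | 0.45 | 6.31316 | 0.69618 |
| 6 | 0.11 | 0.03 | 0.40 | 7.29578 | 0.65948 |

**Lower bounds.** Take $\theta\le\frac12$ from the table below, and let $\gamma=2\theta-\theta^2\le\frac34$. We show that every user satisfies $c\ge\theta^2(1-P)$. Summing then gives $\sum_ic_i\ge0$.

The left side of (5) is $1$ and the right side is at least $1$. So Lemma 5 proves the claim when $c<0$.

Suppose instead that $0\le c<\theta^2(1-P)$. Then $P<1$ and $c<\theta^2\le(1-\theta)^2=1-\gamma$, so (4) gives
$$\sqrt{m(m-1)}\ge P\sqrt{1-2\theta+\theta^2P}+(m-P)\sqrt{1-\theta^2+\theta^2P}.$$
Each square root on the right is concave in $P$, so it lies above its chord on $[0,1]$. With $A_0=\sqrt{1-\theta^2}$ and $B_0=\sqrt{1-2\theta}$, the right side is therefore at least
$$F(P)=mA_0+\big(B_0-A_0+m(1-A_0)\big)P+(A_0-B_0-\theta)P^2 .$$
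The table shows that $F>\sqrt{m(m-1)}$ on $[0,1]$, a contradiction. The coefficients of $F$ are rounded to five decimals.

| $m$ | $\theta$ | $\gamma$ | $F(P)$ | $\min_{[0,1]}F$ | $\sqrt{m(m-1)}$ |
|---|---|---|---|---|---|
| 3 | 0.5 | 0.75 | $2.59808-0.46410P+0.36603P^2$ | $>2.4508$ | $<2.4495$ |
| 4 | 0.48 | 0.7296 | $3.50907-0.18634P+0.19727P^2$ | $>3.4650$ | $<3.4642$ |
| 5 | 0.445 | 0.691975 | $4.47765-0.04152P+0.11887P^2$ | $>4.4739$ | $<4.4722$ |
| 6 | 0.408 | 0.649536 | $5.47789+0.03808P+0.07603P^2$ | $>5.4778$ | $<5.4773$ |

This completes the proof. ∎

## Appendix D: Proof of Theorem 3

The upper bound was proved in Section 3.3. Let $\gamma=\min_{k\in\{1,\dots,m\}}f^c(k)$. Since $m\ge6$, we have $0<\gamma\le f(3)\le\frac23$ and $g<\frac23$.

Consider a user with $c<0$. Then $t>0$, and $\gamma'=u/t$ is smaller than $\gamma$. With respect to the target $\gamma'$ the user has surplus zero, so (4) gives $P(1-\sqrt{1-\gamma'})\ge g$. Equivalently,
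$$1-\frac gP\ge\sqrt{1-\gamma'} .$$
The right side exceeds $\frac13$, so $P>3g/2$. Squaring gives $\gamma'\ge\varphi(P)$. As $t\le1$,
$$c=t(\gamma'-\gamma)\ge\gamma'-\gamma\ge\varphi(P)-\gamma .$$

We have $\varphi''(P)=2g(2P-3g)/P^4$, so $\varphi$ is convex on $[3g/2,\infty)$. This interval contains $m/s$ for every $s\in[1,m]$. It follows that
$$h(s):=-m\,\varphi'(m/s)=\frac{s^2}m\big(1-(2s-1)\delta\big)$$
is nondecreasing on $[1,m]$. The tangent to $\varphi$ at $m/s$ shows that every user with $c<0$ satisfies
$$c\ge\varphi(m/s)+\frac{h(s)}s-\gamma-\frac{h(s)}mP .$$

If $h(s)\ge b(\gamma)$, then by Lemma 4 every other user satisfies $c\ge\frac1m-\frac{h(s)}mP$. Let $k$ be the number of users with negative surplus. Adding the bounds and using the definition of $f^c$, we get
$$\sum_ic_i\ge\Big(1-\frac ks\Big)\big(1-h(s)\big)+k\big(f^c(s)-\gamma\big).\tag{8}$$

It now suffices to find a real number $s_0\in[1,m]$ with
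$$b(\gamma)\le h(s_0)\le1\qquad\text{and}\qquad f^c(s_0)\ge\gamma .$$
Indeed, the right side of (8) is then nonnegative for $s=s_0$ if $k\le s_0$, and for $s=k$ if $k>s_0$.

For $m\ge8$, take $s_0=\alpha$ from Appendix B. The function $b$ is increasing and $\gamma\le\gamma_0$, so Lemma 6(i) gives $b(\gamma)\le h(\alpha)\le\alpha^2/m\le1$. If $\alpha$ is an integer, then $f^c(\alpha)\ge\gamma$ by the definition of $\gamma$. Otherwise $\beta$ is an integer, and $f(\alpha)=f(\beta)$ implies $f^c(\alpha)\ge f^c(\beta)\ge\gamma$.

For $m=6,7$, take $s_0=\frac52$. Since $\gamma\le f^c(3)$, the conditions follow from these values, rounded to four decimals.

| $m$ | $f^c(3)$ | $f^c(5/2)$ | $b(f^c(3))$ | $h(5/2)$ |
|---|---|---|---|---|
| 6 | 0.6211 | 0.6215 | 0.8256 | 0.8519 |
| 7 | 0.5860 | 0.5937 | 0.7502 | 0.7553 |

This proves $\pi^c(m)=\gamma$.

For the expansion, note that
$$f^c(k+1)-f^c(k)=\frac{1-2\delta k}m-\frac1{k(k+1)} .$$
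This difference is positive for $2\sqrt m\le k\le m$, because $2\delta m\le\frac35$. For smaller $k$ we have $2\delta k=O(m^{-1/2})$, so the minimizer is $k=\sqrt m+O(1)$. At this $k$,
$$f(k)=\frac2{\sqrt m}-\frac1m+O(m^{-3/2}),\qquad\frac{\delta k(k-1)}m=\frac1{4m}+O(m^{-3/2}).$$
Subtracting the second expression from the first gives the stated expansion. ∎
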